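# Shrinking the Public Datasets: How Much Data per Task a Private Hypernetwork Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-DeepSets (Nishikawa et al., 2026) learns from $N$ private records by decoding one noisy mean embedding. It is trained on public datasets that also have $N$ records each. We determine how far these datasets can be shrunk, for bounded losses, arbitrary task distributions, and finite classes $\Phi$ of hypernetworks with arbitrary encoders and decoders.

Let $R\asymp\epsilon N/\sqrt{\log(1/\delta)}$ be the clipping radius divided by the noise scale, and assume that $R$ is large. Public datasets of size $n=\Theta(R)$ are sufficient, and in the worst case necessary, to come within a small constant of the best member of $\Phi$. For $CR\le n\le c\min\{N,R^2/\log R\}$, a range that is nonempty at high privacy, training a DP-DeepSets to this accuracy takes $\exp(\Theta(R^2/n))$ public datasets in the worst case, up to a factor $\log|\Phi|$. The lower bound holds for linear regression with truncated squared loss.

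With one more access to the private data and a slightly larger privacy budget, the exponential cost disappears: $M$ public datasets give regret $O(R/n+\sqrt{\log|\Phi|/M})$. In the same range, no learner with a comparable budget improves the term $R/n$ without exponentially many datasets. The upper bounds do not depend on the embedding dimension. They are statistical, and we do not claim computational efficiency.

## 1 Introduction

Nishikawa et al. (2026) proposed DP-DeepSets as an alternative to differentially private (DP) gradient descent. An encoder embeds each private record, the embeddings are averaged, Gaussian noise is added once, and a decoder turns the result into model parameters. The encoder and decoder are fitted beforehand on public datasets from related tasks.

In their training objective, their theory and their experiments, every public dataset has exactly as many records as the private one. This is a strong requirement. A hospital may hold many private records, while each public study of a related task contains only a few. The hypernetwork must then be trained for an input size that it never sees.

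The obvious remedy is to feed it the mean embedding of $n<N$ records. If $R$ is the clipping radius divided by the noise scale, this changes the risk by $O(R/\sqrt n)$. That bound needs $n\gg R^2$, which is often more than $N$. We therefore ask:

> *How small can the public datasets be, and how many of them are then needed?*

The table gives the answer for large $R$. Here $M$ is the number of public datasets, and regret is the worst-case excess test loss over the best member of $\Phi$. In the last row, $C$ depends on the fixed target $\eta$.

| Public data | Output must be a DP-DeepSets | Output is any private learner |
|---|---|---|
| $n\le cR$, any $M$ | constant regret | constant regret |
| $R\le n\le c\min\{N,R^2/\log R\}$, $M\le e^{cR^2/n}$ | constant regret | $\Theta(R/n)$, up to an additive $O(\sqrt{\log\lvert\Phi\rvert/M})$ |
| $n\ge CR$, $M\ge Ce^{CR^2/n}\log\lvert\Phi\rvert$ | at most $\eta$ | at most $\eta$ |

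The last column allows a constant factor more privacy budget. Our contributions are as follows.

1. We show that, for any encoder and decoder, the risk on $N$ records can be estimated with small bias from $O(R)$ records. This gives a way to train DP-DeepSets on small datasets.
2. We prove matching lower bounds on the size and the number of public datasets. The bound on the number uses the regression model of Nishikawa et al., with different task distributions and a truncated loss.
3. We show that a second private access removes the exponential cost, and we find the optimal regret in that case.
4. We show that the saving is a property of the architecture. To compete with general private learners, even infinitely many datasets of size $N/2$ may be insufficient.

**Related work.** Räisä et al. (2024) train a private set encoder on simulated tasks. Li et al. (2020) study meta-learning in which the training tasks themselves are protected. Without privacy, Aliakbarpour et al. (2024) meta-learn linear representations from very few examples per task, using exponentially many tasks. Tahmasebi and Weber (2026) give minimax rates for size generalization under source conditions. We know of no earlier result that relates the required public task size to the privacy level.

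The closest precursor concerns coins. From $M$ coins tossed $n$ times each, the distribution of their biases can be learned to Wasserstein error $\Theta(\max\{1/n,1/\sqrt{n\log M}\})$, for $n$ up to a power of $M$ (Tian et al., 2017; Vinayak et al., 2019). On coin tasks, the risk of DP-DeepSets is $O(R)$-Lipschitz in the bias, so the shape of our trade-off is already visible there. That argument estimates the task distribution, which is not feasible on general domains. We show that the same trade-off holds on every domain and in every embedding dimension.

Our estimator borrows phase encoding and slicing from quantum mean estimation (Jordan, 2005; Cornelissen et al., 2022), viewed through the polynomial method (Beals et al., 2001). The proof is classical and loses no logarithmic factor. Related degree–weight trade-offs for Boolean functions appear in Bogdanov et al. (2019). The second upper bound uses Gibbs posteriors (Catoni, 2007), whose log-partition function is also a meta-training objective in Rothfuss et al. (2021). The lower bounds use wiretap coding (Ozarow and Wyner, 1984), secret sharing (Shamir, 1979), and a hybrid argument like that of Cheu and Ullman (2021).

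## 2 Background

Throughout, $c$ and $C$ are positive absolute constants that may change between statements, and $\lesssim$ hides such constants.

### 2.1 Differential Privacy

Two datasets are adjacent if they differ in one record. An algorithm is $\rho$-zCDP if, on adjacent datasets, its output laws have Rényi divergence at most $\rho\alpha$ at every order $\alpha>1$. We use three facts from Bun and Steinke (2016):

- Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- Pure $\epsilon$-DP implies $\epsilon^2/2$-zCDP.
- The parameters $\rho$ add under adaptive composition.

For lower bounds, a weaker notion suffices. An algorithm is *$t$-stable* if its output laws on adjacent datasets are within total variation distance $t$. A $\rho$-zCDP algorithm is $\sqrt{\rho/2}$-stable, and an $(\epsilon,\delta)$-DP algorithm is $(\epsilon+\delta)$-stable.

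### 2.2 DP-DeepSets

We absorb clipping into the encoder and rescale the noise to unit variance. A DP-DeepSets is then a pair $\phi=(\phi_1,\phi_2)$ of measurable maps, where $\phi_1$ takes values in the unit ball of some $\mathbb R^D$. On a dataset $p_{1:N}$, it outputs

$$\phi_2(S+\xi),\qquad S=\mu\sum_{i=1}^N\phi_1(p_i),\qquad \xi\sim\mathcal N(0,I_D).$$

It is $2\mu^2$-zCDP. The calibration of Nishikawa et al. corresponds to $\mu=\epsilon/\sqrt{8\log(1.25/\delta)}$. We write

$$R=\mu N,$$

and assume throughout that $\mu\le1$ and $R\ge2$.

## 3 Framework: Training a Hypernetwork on Small Public Datasets

A task is a distribution $P$ on records, and tasks are drawn from an unknown distribution $\pi$. The loss $\ell(p;\omega)$ of parameter $\omega$ on record $p$ lies in $[0,1]$. For a learner $A$, let $\mathcal R_P(A)$ be its expected test loss when it receives $N$ i.i.d. records from $P$. Let $\mathcal R_\pi(A)=\mathbb E_{P\sim\pi}\mathcal R_P(A)$.

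A *trainer* receives $M$ public datasets, each consisting of $n$ i.i.d. records from an independent task $P\sim\pi$. It returns a learner $\hat A$ for private datasets of size $N$. Its *regret* against a known finite class $\Phi$, with $|\Phi|\ge2$, is

$$\mathbb E\,\mathcal R_\pi(\hat A)-\min_{\phi\in\Phi}\mathcal R_\pi(\phi).$$

Unless stated otherwise, the members of $\Phi$ are DP-DeepSets with parameter $\mu$. For networks stored in finite precision, $\log_2|\Phi|$ is at most the number of stored bits. If $n=N+1$, minimizing the held-out loss gives regret $O(\sqrt{\log|\Phi|/M})$. We give two procedures for smaller $n$.

### 3.1 Training with an Extrapolated Loss

The first procedure rests on a statement about the Gaussian mechanism on a fixed dataset.

**Proposition 1.** *Let $\lambda$ be an integer with $1\le\lambda\le\sqrt R$, and let $n\ge CR\lambda$. Fix an encoder $\phi_1$ and a measurable $f:\mathbb R^D\to[0,1]$. There is a randomized procedure that reads at most $n$ non-adaptively chosen records of $p_{1:N}$ and returns a number $Z$ such that, for every dataset,*

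$$|Z|\le Ce^{CR^2\lambda^2/n},\qquad \big|\mathbb EZ-\mathbb E_\xi f(S+\xi)\big|\le Ce^{-\lambda^2}.$$

The proof is in Appendix A. One consequence concerns any two distributions on datasets with the same $n$-wise marginals: their noisy embeddings are within total variation distance $Ce^{-\lambda^2}$, in every dimension.

To train, hold out one record $p_0$ of each public dataset and put $f(y)=\ell(p_0;\phi_2(y))$. Run the procedure, with $n-1$ in place of $n$, on a virtual dataset of $N$ records. Whenever it reads a new position, supply an unused public record. Call the result $Z_\phi$. The trainer returns the $\phi\in\Phi$ with the smallest average of $Z_\phi$ over the public datasets.

### 3.2 Soft-Minimum Training and Private Decoding

The second procedure changes both the training loss and the use of the decoder. For $\beta>0$, define

$$\Psi_\beta(f,S)=-\frac1\beta\log\mathbb E_\xi\,e^{-\beta f(S+\xi)}.$$

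Fix $\tau\in(0,1/2]$, and set $\beta=\tau^{3/2}R/4$ and $k=\lfloor n/2\rfloor$. On each public dataset, compute

$$V_\phi=\Psi_\beta(\hat f,\hat S),\qquad \hat S=\frac Rk\sum_{i=1}^k\phi_1(p_i),\qquad \hat f(y)=\frac1k\sum_{i=k+1}^{2k}\ell(p_i;\phi_2(y)).$$

The trainer selects the $\phi$ with the smallest average of $V_\phi$ and returns the following learner $A_\phi$.

1. Compute $\tilde Y=S+\sqrt{1-\tau}\,\xi$ on the private dataset.
2. Let $f_N(y)=\frac1N\sum_i\ell(p_i;\phi_2(y))$. Draw $Y$ from $\mathcal N(\tilde Y,\tau I)$ reweighted by $\exp(-\sqrt\tau R\,f_N(y))$, and output $\phi_2(Y)$.

Thus a $\tau$ fraction of the noise is chosen by the exponential mechanism (McSherry and Talwar, 2007).

## 4 Theoretical Analysis

### 4.1 Upper Bounds on the Regret

**Theorem 2.** *Let $\lambda$ be an integer with $1\le\lambda\le\sqrt R$, and let $n\ge CR\lambda$. For every $\pi$, the trainer of Section 3.1 returns a member of $\Phi$ and has regret at most*

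$$C\left(e^{-\lambda^2}+e^{CR^2\lambda^2/n}\sqrt{\frac{\log|\Phi|}{M}}\right).$$

The proof is in Appendix A. The first term is the bias of the extrapolation, and the second is its sampling error. For $\eta\le1/2$ and $R\ge C\log(1/\eta)$, regret $\eta$ is attained once

$$n\ge CR\sqrt{\log(1/\eta)},\qquad M\ge C\eta^{-2-CR^2/n}\log|\Phi|.$$

**Theorem 3.** *Let $2\le n\le N$ and $\tau\in(0,1/2]$. The learner returned in Section 3.2 is $2\mu^2(1+3\tau)$-zCDP. For every $\pi$, the regret is at most*

$$C\left(\tau^{-3/2}\frac Rn+\sqrt{\frac{\log|\Phi|}{M}}\right).$$

The proof is in Appendix B. It also shows that every DP-DeepSets is matched on every task, within $O(R/n)$, by a non-private learner that sees only $n$ records. Hence, for any $\pi$, no encoder and decoder can beat the $n$-record Bayes risk by more than $O(R/n)$.

### 4.2 Lower Bounds

We first consider the regression model of Nishikawa et al. A record is $(x,y)$, where $x$ is uniform on $\sqrt d\,\mathbb S^{d-1}$ and $y=w^\top x+z$ with independent $z\sim\mathcal N(0,1)$. We use the loss $\min\{1,(y-\omega^\top x)^2\}$.

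**Theorem 4.** *Let $R\le n\le c\min\{N,R^2/\log R\}$ and $M\le e^{cR^2/n}$. There are a dimension $d=O(R^2)$ and a class $\Phi$ of $O(R^2)$ DP-DeepSets with the following property. Every trainer that outputs a DP-DeepSets has regret at least $c$ for some distribution of $w$ on the unit ball. This holds even if the output has an arbitrary encoder, decoder and embedding dimension, and uses $2\mu$ in place of $\mu$.*

The next theorem places no restriction on the architecture.

**Theorem 5.** *Let $K\ge1$, $n\le cN$ and $B:=\min\{R,R^2/n\}\ge C$. There are a binary classification problem and a class $\Phi$ of DP-DeepSets, with $\log|\Phi|\le B$, such that the following holds. If $M\le e^{cB}$, every trainer that outputs a $K\mu$-stable learner has regret at least*

$$\frac cK\min\left\{1,\frac Rn\right\}$$

*for some $\pi$. If $n\le cR$, this holds for every $M$.*

Finally, the upper bounds fail if the competitors are general private learners.

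**Proposition 6.** *Let $K\ge1$, $R\ge C$ and $n\le N/2$. There are a classification problem and a class of $2^{O(R)}$ pure $\mu$-DP learners against which every trainer with $K\mu$-stable output has regret at least $c/K$ for some $\pi$, whatever $M$ is.*

All three proofs are in Appendix C.

**Comparison in the high-privacy regime.** Take $\mu=N^{-1/3}$, so that $R=N^{2/3}$. In the worst case, no number of public datasets of size $o(N^{2/3})$ gives vanishing regret.

Now take $n=N^{5/6}$. Training a DP-DeepSets to small constant regret takes $\exp(\Theta(\sqrt N))$ datasets, even for classes of polynomial size. With private decoding, $N^{1/3}\log|\Phi|$ datasets give regret $O(N^{-1/6})$. Improving the order of that regret again takes $\exp(\Omega(\sqrt N))$ datasets.

## 5 Conclusion

The Gaussian noise in DP-DeepSets allows training on public datasets that are smaller than the private dataset by a factor of order $\mu$, and in general no smaller. When they are much smaller than the private dataset, accessing the private data only once can require exponentially more public datasets than accessing it twice.

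**Limitations and Future Work.** The lower bounds are worst-case over task distributions. They do not apply to the particular box distribution analyzed by Nishikawa et al., and their competitors use nearest-codeword decoding with no size limit. The constants are not optimized, so the savings appear only for small $\mu$. We have not determined the exact trade-off for $cN<n\le N$. Efficient training, and competitors that add noise adaptively such as DP-SGD, are also left open.

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman (2024). Metalearning with very few samples per task. *COLT*. arXiv:2312.13978.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf (2001). Quantum lower bounds by polynomials. *J. ACM* 48.
- H. Berens, Y. Xu (1991). On Bernstein–Durrmeyer polynomials with Jacobi weights. In *Approximation Theory and Functional Analysis*.
- A. Bogdanov, N. Mande, J. Thaler, C. Williamson (2019). Approximate degree, secret sharing, and concentration phenomena. *RANDOM*.
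- C. Borell (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.
- M. Bun, T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- O. Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
- A. Cheu, J. Ullman (2021). The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*.
- A. Cornelissen, Y. Hamoudi, S. Jerbi (2022). Near-optimal quantum algorithms for multivariate mean estimation. *STOC*. arXiv:2111.09787.
- M.-M. Derriennic (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31.
- S. Jordan (2005). Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95.
- J. Li, M. Khodak, S. Caldas, A. Talwalkar (2020). Differentially private meta-learning. *ICLR*.
- F. McSherry, K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
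- N. Nishikawa, S. Takakura, S. Hasegawa (2026). Escaping iterative parameter-space noise: differentially private learning with a hypernetwork. arXiv:2606.26772.
- L. Ozarow, A. Wyner (1984). Wire-tap channel II. *AT&T Bell Lab. Tech. J.* 63.
- O. Räisä et al. (2024). Noise-aware differentially private regression via meta-learning. arXiv:2406.08569.
- J. Rothfuss, V. Fortuin, M. Josifoski, A. Krause (2021). PACOH: Bayes-optimal meta-learning with PAC-guarantees. *ICML*.
- A. Shamir (1979). How to share a secret. *Commun. ACM* 22.
- B. Tahmasebi, M. Weber (2026). Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279.
- K. Tian, W. Kong, G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*. arXiv:1902.04553.

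## Appendix A. Proofs of Proposition 1 and Theorem 2

We write $\mathbb Ef(S+\xi)$ as a bounded quadratic form in the function $\nu\mapsto e^{\mathrm i\langle\nu,S\rangle}$. We then approximate this function by a product of polynomials, and estimate the product without bias.

### A.1 A Quadratic Form

Let $\gamma$ be the density of $\mathcal N(0,I_D/4)$, and let $\|\cdot\|_\gamma$ be the norm of the complex space $L^2(\gamma)$. By Plancherel's theorem,

$$(Ug)(y)=(2\pi)^{-D/2}\int g(\nu)\sqrt{\gamma(\nu)}\,e^{-\mathrm i\langle\nu,y\rangle}\,d\nu$$

defines an isometry from $L^2(\gamma)$ to $L^2(\mathbb R^D)$.

Let $\chi(\nu)=e^{\mathrm i\langle\nu,S\rangle}$. A Gaussian integral gives $U\chi(y)=(2\pi)^{-D/4}e^{-\|y-S\|^2/4}$, whose square is the density of $S+\xi$. Thus the form $H(g,g')=\int f\cdot Ug\cdot\overline{Ug'}\,dy$ satisfies

$$H(\chi,\chi)=\mathbb Ef(S+\xi),\qquad |H(g,g')|\le\|g\|_\gamma\|g'\|_\gamma.\tag{1}$$

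### A.2 Polynomial Approximation

For integers $l\ge0$ and signs $\sigma=\pm1$, define

$$g_{l,\sigma}(\nu,p)=\min\big\{1,(\sigma\langle\nu,\phi_1(p)\rangle-l)_+\big\},\qquad t_{l,\sigma}(\nu)=\frac1N\sum_{i=1}^Ng_{l,\sigma}(\nu,p_i)\in[0,1].$$

Then $\langle\nu,S\rangle=R\sum_{l,\sigma}\sigma\,t_{l,\sigma}(\nu)$. For $\nu\sim\gamma$, each $\langle\nu,\phi_1(p)\rangle$ is a centered Gaussian of variance at most $1/4$. Therefore

$$\mathbb E_\nu\,t_{l,\sigma}^2\le\mathbb E_\nu\,t_{l,\sigma}\le e^{-2l^2}.\tag{2}$$

Let $J=\lceil\log_4R\rceil$. For $0\le l\le\lambda+J$, set

$$r_l=2^{(l-\lambda)_+},\qquad h_l=\lceil22R/r_l^2\rceil+2\lambda^2+l,\qquad q_l=2h_lr_l.$$

Since $2^J\le2\sqrt R$ and $\lambda\le\sqrt R$,

$$q:=\sum_lq_l\lesssim R\lambda+\sqrt R\,(\lambda^2+J)\lesssim R\lambda.$$

Let $A_l$ be the polynomial of Lemma 8 with parameters $(r_l,h_l)$. Its degree is at most $q_l$. Define

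$$\tilde\chi(\nu)=\prod_{l=0}^{\lambda+J}A_l(t_{l,+}(\nu))\,\overline{A_l(t_{l,-}(\nu))}.$$

Every partial product has modulus at most $\prod_l(1+2^{-h_l})^2\le e$. Replace the factors one at a time by $e^{\pm\mathrm iRt_{l,\pm}}$, and bound the omitted slices using $|e^{\mathrm ix}-1|\le|x|$. Lemma 8 and (2) give

$$\|\tilde\chi-\chi\|_\gamma\lesssim\sum_l2^{-h_l}+\sum_{j=1}^J2^je^{-(\lambda+j)^2}+R\sum_{j>J}e^{-(\lambda+j)^2}\lesssim e^{-\lambda^2}.\tag{3}$$

The last step uses $R\le4^j$ for $j>J$.

### A.3 Unbiased Estimation

Let $T=\lfloor n/(4q)\rfloor$. The assumption on $n$ gives $T\ge2$.

For each pair $(l,\sigma)$, draw $Tq_l$ records from the dataset uniformly with replacement. Give each draw an independent uniform threshold in $[0,1]$. For each $\nu$, count the draws $p$ whose threshold is below $g_{l,\sigma}(\nu,p)$. This count has law $\operatorname{Bin}(Tq_l,t_{l,\sigma}(\nu))$, and the counts for different pairs are independent.

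Lemma 9 turns each count into an unbiased estimate of the corresponding factor of $\tilde\chi(\nu)$. The product $\hat\chi$ of these estimates satisfies, for every $\nu$,

$$\mathbb E\hat\chi(\nu)=\tilde\chi(\nu),\qquad|\hat\chi(\nu)|\le e\cdot e^{8q/T}\le e\cdot e^{64q^2/n}.$$

Let $\hat\chi'$ be an independent copy, and return $Z=\operatorname{Re}H(\hat\chi,\hat\chi')$. This reads at most $4Tq\le n$ records. By (1), $|Z|\le e^{2+128q^2/n}$. By independence, $\mathbb EZ=H(\tilde\chi,\tilde\chi)$, which is within $Ce^{-\lambda^2}$ of $H(\chi,\chi)$ by (1) and (3). This proves Proposition 1. $\square$

### A.4 Proof of Theorem 2

The positions read do not depend on the records. Hence $Z_\phi$ has the same law as if all $N$ virtual records had been drawn from $P$. Proposition 1 gives $|\mathbb EZ_\phi-\mathcal R_\pi(\phi)|\lesssim e^{-\lambda^2}$.

Let $W=Ce^{CR^2\lambda^2/n}$ bound $|Z_\phi|$. By Hoeffding's maximal inequality, the largest deviation of the $|\Phi|$ empirical averages from their means has expectation at most $W\sqrt{2\log(2|\Phi|)/M}$. The regret is at most twice the sum of this deviation and the bias. $\square$

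## Appendix B. Proof of Theorem 3

Write $\Psi^\tau_\beta$ for $\Psi_\beta$ with $\xi$ replaced by $\sqrt\tau\,\xi$.

**Lemma 7.** *Let $f$ be bounded and $\beta>0$.*

1. $\Psi_{2\beta}(f,S')\le\Psi_\beta(f,S)+\|S-S'\|^2/(2\beta)$.
2. $\mathbb E_\xi\Psi^\tau_{\beta/\tau}(f,S+\sqrt{1-\tau}\,\xi)\le\Psi_\beta(f,S)$.
3. *Let $\hat f$ be the average of $k$ i.i.d. $[0,1]$-valued functions with mean $f$. For fixed $S$,*
$$\Psi_\beta(f,S)-\frac{\beta}{8k}\le\mathbb E\Psi_\beta(\hat f,S)\le\Psi_\beta(f,S).$$

*Proof.* The likelihood ratio of $\mathcal N(S,I)$ to $\mathcal N(S',I)$ has second moment $e^{\|S-S'\|^2}$ under the latter. Part 1 follows by Cauchy–Schwarz.

For part 2, we use the reverse hypercontractive inequality of Borell (1982), with exponents $0$ and $\tau$. For positive $g$ and independent standard Gaussians $\xi,\xi'$, it states that

$$\mathbb E_\xi\log\mathbb E_{\xi'}\,g(\sqrt{1-\tau}\,\xi+\sqrt\tau\,\xi')\ge\frac1\tau\log\mathbb E\,g(\xi)^\tau.$$

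Apply it to $g=e^{-(\beta/\tau)f(S+\cdot)}$.

In part 3, the upper bound holds because $\Psi_\beta$ is concave in $f$. The lower bound follows from Jensen's inequality and Hoeffding's lemma, which gives $\mathbb Ee^{-\beta\hat f(y)}\le e^{-\beta f(y)+\beta^2/(8k)}$. $\square$

**Privacy.** Let $\beta'=\sqrt\tau R=4\beta/\tau$. Step 1 is $2\mu^2/(1-\tau)$-zCDP. Given $\tilde Y$, step 2 is pure DP with parameter $2\beta'/N=2\sqrt\tau\mu$, and hence is $2\tau\mu^2$-zCDP. The total is at most $2\mu^2(1+3\tau)$.

**Bounding the training loss by the risk of $\phi$.** Fix $P$ and $\phi$. Put $f(y)=\mathbb E_{p\sim P}\ell(p;\phi_2(y))$ and $S_0=R\,\mathbb E_P\phi_1$. Take the public and private datasets to be independent samples from $P$. Then $\hat S$ and $S$ have mean $S_0$, with $\mathbb E\|\hat S-S_0\|^2\le R^2/k$ and $\mathbb E\|S-S_0\|^2\le R^2/N$.

Write $\Delta=\tau^{-3/2}R/n$. Each of $R^2/(k\beta)$, $\beta/k$, $R^2/(N\beta')$ and $\beta'/N$ is $O(\Delta)$. Parts 3 and 1 of Lemma 7, followed by Jensen's inequality, give

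$$\mathbb EV_\phi\le\mathbb E\Psi_\beta(f,\hat S)\le\mathbb E\Psi_{\beta/2}(f,S)+O(\Delta)\le\mathcal R_P(\phi)+O(\Delta).\tag{4}$$

**Bounding the risk of $A_\phi$ by the training loss.** Let $\Lambda$ be the KL divergence of the law sampled in step 2 from $\mathcal N(\tilde Y,\tau I)$. Consider a reference law under which $\tilde Y\sim\mathcal N(S_0,(1-\tau)I)$ and $Y\sim\mathcal N(\tilde Y,\tau I)$, independently of the data. By the chain rule, the true law of $(p_{1:N},\tilde Y,Y)$ has KL divergence at most $R^2/N+\mathbb E\Lambda$ from it. The Donsker–Varadhan inequality and Hoeffding's lemma yield

$$\beta'\,\mathbb E[f(Y)-f_N(Y)]\le\frac{R^2}N+\mathbb E\Lambda+\frac{\beta'^2}{8N}.$$

The definition of step 2 gives $\mathbb E[f_N(Y)\mid p_{1:N},\tilde Y]+\Lambda/\beta'=\Psi^\tau_{\beta'}(f_N,\tilde Y)$. We now apply parts 2, 1, 3, 1 and 3 of Lemma 7, in that order:

$$\begin{aligned}
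\mathcal R_P(A_\phi)&\le\mathbb E\Psi^\tau_{\beta'}(f_N,\tilde Y)+O(\Delta)\le\mathbb E\Psi_{4\beta}(f_N,S)+O(\Delta)\\
&\le\mathbb E\Psi_{2\beta}(f_N,S_0)+O(\Delta)\le\Psi_{2\beta}(f,S_0)+O(\Delta)\\
&\le\mathbb E\Psi_\beta(f,\hat S)+O(\Delta)\le\mathbb EV_\phi+O(\Delta).
\end{aligned}\tag{5}$$

**Finishing the proof.** Average (4) and (5) over $P\sim\pi$. Since $V_\phi\in[0,1]$, empirical minimization minimizes $\mathbb EV_\phi$ up to an expected error $O(\sqrt{\log|\Phi|/M})$. The theorem follows. $\square$

For the remark after Theorem 3, take $\tau=1/2$. Given $n$ records, draw $Y$ from $\mathcal N(\hat S,I)$ reweighted by $e^{-\beta\hat f}$, and output $\phi_2(Y)$. The same Donsker–Varadhan step, conditional on $\hat S$, bounds the test loss by $\mathbb EV_\phi+\beta/(8k)$. Now apply (4).

## Appendix C. Proofs of the Lower Bounds

### C.1 A Common Construction

Take the code $\mathcal V\subset\{\pm1\}^m$ and the map $s:\mathcal V\to\mathbb F_2^b$ from Lemma 10, where $m=3b$. The task distributions $\pi_a$ are indexed by a key $a$. A task consists of a uniform codeword $v$ and a payload $u=s(v)+a$.

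The competitor $\phi^a$ decodes $v$ from its noisy embedding and uses $a$ to compute $u$. We draw $a$ uniformly and bound the average regret, so the bound holds for some $a$. Two observations are used in both theorems.

**Decoding.** Suppose that each coordinate $j$ of the noisy embedding has the sign of $v_j$, except with probability $\kappa$. By Markov's inequality, nearest-codeword decoding of the signs fails with probability at most $40\kappa$.

**Hiding.** Consider a channel with input $\pm1$ whose two output laws are at total variation distance $t$. These laws share a component of mass $1-t$. So the channel can be simulated by revealing its input with probability $t$, independently of the input's value.

Suppose that a public dataset can be simulated from $u$ and at most $m/20$ revealed coordinates of $v$, outside an event of probability $\zeta$. Suppose also that this event and the revealed positions are independent of $(v,a)$. By Lemma 10, $u$ and the revealed values are jointly uniform for every $a$. Hence the public data are within total variation distance $M\zeta$ of a law that does not depend on $a$.

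In the *ideal experiment*, the trainer receives data from that law. The trained learner, the private codeword $v$ and the private payload $u$ are then independent, and $u$ is uniform.

### C.2 Proof of Theorem 4

Let $b=\lfloor c_0R^2/n\rfloor$ for a small constant $c_0$, so that $m\le n$. Let $L$ be the least power of two with $L\ge1600R^2$. If the theorem's constant $c$ is small enough relative to $c_0$, then $b\ge\log_2L\ge8$. Keep only the first $\log_2L$ bits of $s$, so that $a$ and $u$ each take $L$ values.

Put $d=m+L$, write $x=(x',x'')\in\mathbb R^m\times\mathbb R^L$, and set

$$w=\left(\alpha v,\tfrac12e_u\right),\qquad\alpha=\frac1{40C_0\sqrt n},$$

where $C_0\ge1$ is fixed next. Then $\|w\|\le1$.

**The public data hide the key.** Let $X'$ be the $n\times m$ matrix with rows $x'_i$. Its rows are independent, centered, isotropic and $O(1)$-sub-Gaussian, and $m\le n$. Under these conditions, Theorem 4.6.1 of Vershynin (2018) gives $\|X'\|\le C_0\sqrt n$ except with probability $2e^{-n}$.

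When this bound holds, $\alpha X'v+z$ can be generated from $v+40g$, where $g\sim\mathcal N(0,I_m)$. Indeed, multiply by $\alpha X'$ and add independent noise $\mathcal N(0,I-1600\alpha^2X'X'^\top)$.

The laws $\mathcal N(\pm1,1600)$ are within distance $1/40$. By Hoeffding's inequality, more than $m/20$ coordinates are revealed with probability at most $e^{-m/800}$. Thus $\zeta\le3e^{-m/800}$, and $M\zeta\le3/10$ for small enough $c$.

**The competitor recovers $w$.** Use the encoder $\phi_1(x,y)=\operatorname{sign}(y)\,x'/\|x'\|$. Each of its coordinates has second moment $1/m$. Let $\bar x=\langle v,x'\rangle/\sqrt m$. By rotational symmetry, $\mathbb E\phi_1=\vartheta v/\sqrt m$ for a scalar $\vartheta$. Averaging over the sign of $\bar x$ gives

$$\vartheta=\mathbb E\left[\frac{|\bar x|}{\|x'\|}\,\mathbf 1\Big\{\big|\tfrac12x''_u+z\big|<\alpha\sqrt m\,|\bar x|\Big\}\right].$$

Since $\mathbb E\bar x^2=1$ and $\mathbb E\bar x^4\le3$, the Paley–Zygmund inequality gives $\mathbb P(|\bar x|\ge1/2)\ge3/16$. By Markov's inequality, the event

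$$|\bar x|\ge\tfrac12,\qquad\|x'\|\le5\sqrt m,\qquad|x''_u|\le5$$

therefore has probability at least $1/10$. On this event, the indicator has conditional expectation $\gtrsim\alpha\sqrt m$ over $z$. Hence $\vartheta\gtrsim\alpha$.

Coordinate $j$ of the noisy embedding has mean $R\vartheta v_j/\sqrt m$ and variance at most $1+\mu^2N/m$. By Chebyshev's inequality,

$$\kappa\le\frac{m+\mu^2N}{R^2\vartheta^2}\lesssim\frac{mn}{R^2}+\frac nN\lesssim c_0+c.$$

So $\phi^a$ outputs $w$ exactly, except with probability $O(c_0+c)$.

**No DP-DeepSets finds $u$ without the key.** Fix $v$ and any encoder $\phi_1$. It suffices to treat parameter $2\mu$, since a smaller parameter can be absorbed into the encoder.

Let $P_u$ be the law of one record, and let $\bar P$ be its average over $u$. Let $Q$ be the law for $w=(\alpha v,0)$. The densities $r_u=dP_u/dQ$ satisfy

$$\mathbb E_Q[r_ur_{u'}]=\mathbb E\,e^{x''_ux''_{u'}/4}.$$

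The diagonal entries are equal and at most $\sqrt2$, because the even moments of $x''_u$ are at most those of a standard Gaussian. The off-diagonal entries are equal and at least $1$. After subtracting the average density, the Gram matrix therefore has norm at most $\sqrt2-1\le1$. It follows that, for every $g\in L^2(Q)$,

$$\sum_u(\mathbb E_{P_u}g-\mathbb E_{\bar P}g)^2\le\mathbb E_Qg^2.\tag{6}$$

Take $g_\xi(p)=\exp\big(2\mu\langle\xi,\phi_1(p)\rangle-2\mu^2\|\phi_1(p)\|^2\big)-1$, for which $\mathbb E_\xi g_\xi(p)^2\le e^{4\mu^2}-1\le54\mu^2$. The laws of $2\mu\phi_1(p)+\xi$ under $P_u$ and $\bar P$ are at total variation distance $\frac12\mathbb E_\xi|\mathbb E_{P_u}g_\xi-\mathbb E_{\bar P}g_\xi|$. By (6) and Cauchy–Schwarz, the average of this distance over $u$ is at most $4\mu/\sqrt L$.

Now replace the $N$ records one at a time by draws from $\bar P$. At each step, the other records only add an independent vector. The total change in the law of the noisy embedding is thus at most $4R/\sqrt L\le1/10$, on average over $u$.

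After the replacement, the output $\omega$ is independent of $u$. It is within distance $1/3$ of at most one of the $L$ possible vectors $w$. So $\mathbb P(\|\omega-w\|<1/3)\le1/10+1/L\le1/5$ in the ideal experiment. In the real experiment, this probability is at most $1/2$.

**Finishing the proof.** The function $G(t)=\mathbb E\min\{1,(z+t)^2\}$ is strictly increasing in $|t|$. The test loss of $\omega$ is $\mathbb E\,G(\|\omega-w\|x_1)\ge G(0)$. If $\|\omega-w\|\ge1/3$, it exceeds $G(0)$ by at least $c_1=\frac3{16}(G(1/6)-G(0))>0$. The average regret is therefore at least $c_1/2-O(c_0+c)$. This is at least $c_1/4$ for small enough constants. $\square$

### C.3 Proof of Theorem 5

Let $b=\lfloor c_0B\rfloor$, which is at least $8$ when $C$ is large. Set

$$\alpha=\min\left\{1,\tfrac1{40}\sqrt{m/n}\right\},\qquad\theta=\frac b{2KR}.$$

A record has two independent parts.

- The *tag* is $(j,\sigma)$, where $j$ is uniform in $[m]$ and $\sigma\in\{\pm1\}$ has conditional mean $\alpha v_j$.
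- The *example* is $(x,y)$. With probability $\theta$, $x$ is uniform in $[b]$ and $y=u_x$. Otherwise $(x,y)=(0,0)$.

A parameter $\omega\in\{0,1\}^b$ has loss $\mathbf 1\{x\ne0,\ \omega_x\ne y\}$. Its test loss is $\theta$ times its relative Hamming distance from $u$.

**The competitor recovers $u$.** Use the encoder $\sigma e_j$. Coordinate $j$ of the noisy embedding has mean $R\alpha v_j/m$ and variance at most $1+\mu^2N/m$. For either value of $\alpha$,

$$\kappa\le\frac1{\alpha^2}\left(\frac{m^2}{R^2}+\frac mN\right)\lesssim c_0+\frac nN.$$

For small enough constants, $\phi^a$ has risk at most $\theta/20$.

**The public data hide the key.** Condition on the tag indices of a public dataset, and let $n_j$ count those equal to $j$. The signs at index $j$ form a channel with input $v_j$ and Bhattacharyya coefficient $(1-\alpha^2)^{n_j/2}$. Its output laws are within distance

$$\sqrt{1-(1-\alpha^2)^{n_j}}\le\alpha\sqrt{n_j}.$$

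These bounds sum to at most $\alpha\sqrt{mn}\le m/40$. Hoeffding's inequality gives $\zeta\le e^{-m/800}$, so $M\zeta\le1/20$ when $M\le e^{cB}$.

If $n\le cR$, then $B=R$ and $n\le m/20$. At most $n$ coordinates are ever revealed, so in this case $\zeta=0$.

**Finishing the proof.** Work in the ideal experiment. Flipping $u_i$ changes only the records with $x=i$, whose expected number is $N\theta/b=1/(2K\mu)$. By stability and the triangle inequality, the output law moves by at most $1/2$. Hence $\mathbb P(\omega_i\ne u_i)\ge1/4$ for every $i$.

In the real experiment, the expected relative Hamming error is at least $1/4-1/20=1/5$. The average regret is at least $3\theta/20\gtrsim B/(KR)$, and $B/R=\min\{1,R/n\}$. $\square$

### C.4 Proof of Proposition 6

Keep the examples and the loss of Section C.3, with $b=\lfloor R/4\rfloor$, and replace the tags. Take a finite field $\mathbb F$ of characteristic two with more than $\max\{2^b,100N^2\}$ elements. Let $v$ be a uniform polynomial over $\mathbb F$ of degree at most $\lfloor N/2\rfloor$, and let $s(v)$ be the first $b$ bits of $v(0)$. A tag is $(t,v(t))$ for a uniform nonzero $t$.

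Any $n\le N/2$ tags are independent of $v(0)$. So $\zeta=0$, and the last step of Section C.3 shows that the trained learner has average risk at least $\theta/4$.

The competitor scores each candidate secret by the largest number of tags that lie on one polynomial with that secret. This score has sensitivity one, so sampling with weights $\exp(\mu\cdot\text{score}/2)$ is $\mu$-DP. The competitor outputs the sampled secret plus $a$.

With probability at least $0.99$, the $N$ values of $t$ are distinct. The true secret then scores $N$, and every other secret scores at most $N/2$. The failure probability is at most $0.01+2^be^{-R/4}\le1/20$. The regret is therefore at least $\theta/5\gtrsim1/K$. $\square$

## Appendix D. Auxiliary Lemmas

The first lemma approximates a phase by a bounded polynomial. The degree can be lower when accuracy is needed only near zero.

**Lemma 8.** *Let $r\ge1$ and $h\ge22R/r^2$ be integers. There is a complex polynomial $A$ of degree at most $2hr$ such that, for $t\in[0,1]$,*

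$$|A(t)|\le1+2^{-h},\qquad|A(t)-e^{\mathrm iRt}|\le2^{-h}+\sqrt{(r^2-1)t}.$$

*Proof.* Write $t=\sin^2\alpha$, and let $F(t)=\big(\sin(r\alpha)/(r\sin\alpha)\big)^2$. This is a polynomial of degree $r-1$ in $t$, with $0\le F\le\min\{1,1/(r^2t)\}$. For independent uniform $j,j'\in[r]$, we have $F=\mathbb E\cos(2(j-j')\alpha)$. Hence

$$1-F\le2t\,\mathbb E(j-j')^2=(r^2-1)t/3.$$

Let $W(t)=\mathbb P(\operatorname{Bin}(2h,F(t))\ge h)$, a polynomial of degree at most $2h(r-1)$. A union bound gives $W\le(4F)^h$. Markov's inequality gives $1-W\le\min\{1,2(1-F)\}\le\sqrt{(r^2-1)t}$.

Set $A(t)=W(t)\sum_{j<h}(\mathrm iRt)^j/j!$. By Taylor's theorem,

$$|A-We^{\mathrm iRt}|\le(4F)^h\frac{(Rt)^h}{h!}\le\left(\frac{4eR}{r^2h}\right)^h\le2^{-h}.$$

Both claims follow. $\square$

The next lemma removes the polynomial prefactor from a bound of Vinayak et al. (2019, Lemma 4.4), at the cost of a larger constant in the exponent. This matters because we multiply many such estimates. The link with the Legendre operator is as in Berens and Xu (1991).

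**Lemma 9.** *Let $A$ be a complex polynomial of degree at most $q$, and let $k\ge2q\ge2$. There are numbers $b_0,\dots,b_k$ with $\mathbb E\,b_{\operatorname{Bin}(k,t)}=A(t)$ for all $t\in[0,1]$ and*

$$\max_j|b_j|\le e^{4q^2/k}\max_{[0,1]}|A|.$$

*Proof.* The Durrmeyer operator is $D_kg(t)=\mathbb Eg(X)$, where $J\sim\operatorname{Bin}(k,t)$ and $X\mid J\sim\operatorname{Beta}(J+1,k-J+1)$. For $j\le k$, the shifted Legendre polynomial of degree $j$ is an eigenfunction of $D_k$ (Derriennic, 1981), with eigenvalue

$$\frac{k!\,(k+1)!}{(k-j)!\,(k+j+1)!}=\prod_{i>k}\left(1-\frac{j(j+1)}{i(i+1)}\right).$$

The same polynomial is an eigenfunction of $\mathcal Lg=(t(1-t)g')'$, with eigenvalue $-j(j+1)$. So, on polynomials of degree at most $q$,

$$D_k^{-1}=\prod_{i>k}\left(I+\frac{\mathcal L}{i(i+1)}\right)^{-1}.$$

With $x=1-2t=\cos\alpha$, we have $\mathcal L=\partial_\alpha^2-x\partial_x$. By the classical derivative inequalities of Bernstein and Markov, each term has operator norm at most $q^2$ on this space, in the supremum norm. Thus $\|\mathcal L\|\le2q^2$, and

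$$\|D_k^{-1}\|\le\prod_{i>k}\left(1-\frac{2q^2}{i(i+1)}\right)^{-1}\le e^{4q^2/k}.$$

Take $b_j=\mathbb E[(D_k^{-1}A)(X)\mid J=j]$. $\square$

The last lemma is the standard coset construction of a wiretap code.

**Lemma 10.** *Let $b\ge8$ and $m=3b$. There are a code $\mathcal V\subset\{\pm1\}^m$ of minimum distance greater than $m/20$ and a map $s:\mathcal V\to\mathbb F_2^b$ with the following property. For uniform $v\in\mathcal V$ and every $I\subset[m]$ with $|I|\le m/20$, the pair $(s(v),v_I)$ is uniform.*

*Proof.* Identify $\{\pm1\}^m$ with $\mathbb F_2^m$. Choose uniformly random nested subspaces $\mathcal V_0\subset\mathcal V$ of dimensions $b$ and $2b$. A fixed nonzero vector lies in $\mathcal V$ with probability at most $2^{-b}$, and the same holds for $\mathcal V_0^\perp$.

By the entropy bound, at most $2^{0.86b}$ vectors have weight at most $m/20$. Since $2\cdot2^{-0.14b}<1$, there is a choice for which neither subspace contains a nonzero vector of such weight.

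Let $s$ be the quotient map $\mathcal V\to\mathcal V/\mathcal V_0\cong\mathbb F_2^b$. No nonzero vector of $\mathcal V_0^\perp$ is supported in $I$, so $\mathcal V_0$ projects onto $\mathbb F_2^I$. Hence $v_I$ is uniform on every coset of $\mathcal V_0$. $\square$
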